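# A Sharp Criterion for Almost Everywhere Exactness of Adjoint Formulas in Nonsmooth Discrete Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** For discrete optimal control problems with nonconvex, nondifferentiable costs, the adjoint system gives upper estimates for the subdifferentials of the optimal value function. We ask when these estimates are equalities at almost every parameter. To a sum of terms we attach an integer $\kappa$, which depends only on the directions in which each term varies and those in which it may be nonconvex. Assume level boundedness and a standard qualification condition. If the terms are weakly convex and $\kappa\le2$, the estimates are exact almost everywhere, and every multiplier gives the derivative of the optimal value almost everywhere along each absolutely continuous path. Neither definability nor a selection of the solution map is needed. For coordinate sparsity patterns, and for patterns in which no convexity is prescribed, $\kappa\le2$ is also necessary for exactness to hold for all such data. For the latter patterns and lower regular terms, the sharp condition is $\kappa\le1$. For a fully actuated linear system whose cost is convex up to a quadratic in a prescribed set of state variables, almost everywhere exactness is guaranteed if and only if the state is scalar or the set has at most two elements, whatever the horizon.

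**Keywords** Parametric discrete optimal control · Optimal value functions · Weakly convex costs · Sard-type theorems · Conservative fields

**Mathematics Subject Classification** 49J53 · 49K40 · 90C26 · 90C31 · 93C55

## 1 Introduction

The adjoint variables of a discrete optimal control problem are commonly read as marginal values of its parameters. For nonsmooth, nonconvex costs, variational analysis justifies only half of this reading. Every subgradient of the optimal value function comes from an adjoint solution, but an adjoint solution need not give a subgradient.

Estimates of this kind were obtained by Kien et al. [12], Chieu and Yao [7], and Toan and Yao [20]. Following Mordukhovich, Nam and Yen [14], they get equalities when the cost is differentiable and the solution map has a local upper Lipschitzian selection. An, Huong and Xu [2] extended the estimates to lower regular costs and raised the question of when they become equalities. The two situations they point to are the one just described and the convex one.

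Equality at every parameter is too much to ask: $\min_{|u|\le1}wu=-|w|$ has no regular subgradient at $0$. The natural question concerns almost every parameter. Generic results are known for sufficiently smooth programs [19] and for semialgebraic ones [9]. Pauwels [15] and Bolte, Pauwels and Traoré [6] proved that, for data definable in an o-minimal structure, multiplier formulas are conservative in the sense of [5], hence exact almost everywhere. Conservativity can fail without definability [15].

This paper gives an answer in terms of the linear structure of the problem, with no smoothness or definability. We introduce an index $\kappa$ and prove, under level boundedness and a qualification condition, that the estimates are exact almost everywhere in two cases (Theorem 3):

- the terms are weakly convex and $\kappa\le2$;
- the terms are lower regular, no convexity is prescribed, and $\kappa\le1$.

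The index can remain small when the number of nonconvex variables is arbitrarily large. For instance, it is at most $2$ if each term involves two scalar decision variables, on any interaction graph. For two broad families of patterns we prove a converse: every pattern above the threshold carries a problem for which the estimates are strict on an interval of parameters, at every solution (Theorem 4). We also obtain sharp Hausdorff measure bounds for the parameters at which the multiplier formula is ambiguous.

Section 2 formulates the problem. Section 3 proves the positive results for abstract parametric programs, and Section 4 proves the converse. Both are applied to control problems in Section 5. Examples and concluding remarks follow in Sections 6 and 7.

All spaces are Euclidean, and linear forms are identified with vectors. We write $P_E$ for the orthogonal projection onto a subspace $E$, $\operatorname{par}\Gamma$ for the subspace parallel to the affine hull of a convex set $\Gamma$, and $\mathcal H^\alpha$ for Hausdorff measure.

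## 2 Preliminaries

### 2.1 Problem Formulation

We use the model of [2]. Given $w=(w_0,\dots,w_{N-1})\in W=\prod W_k$, minimize

$$\sum_{k=0}^{N-1}h_k(w_k,x_k,u_k)+h_N(x_N)\tag{2.1}$$

over $x_k\in X_k$ and $u_k\in U_k$, subject to

$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad x_0\in C,\qquad u_k\in\Omega_k.\tag{2.2}$$

Here $A_k,B_k,T_k$ are linear. The functions $h_k$ are locally Lipschitz and lower regular. The sets $C,\Omega_k$ are nonempty, closed and normally regular. These notions are recalled below.

The *adjoint system* along a feasible process is

$$\begin{cases}(a_k,b_k,c_k)\in\widehat\partial h_k(w_k,x_k,u_k),\qquad p_N\in\widehat\partial h_N(x_N),\\ p_k=b_k+A_k^*p_{k+1},\qquad -p_0\in N(x_0;C),\\ -c_k-B_k^*p_{k+1}\in N(u_k;\Omega_k),\qquad w_k^*=a_k+T_k^*p_{k+1},\end{cases}\tag{2.3}$$

for $k=0,\dots,N-1$. We keep the joint subdifferential of $h_k$. The larger system with partial subdifferentials in [2, Thm. 7] can be inexact at every parameter even for convex costs (Example 1).

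The states are linear functions $x_k(w,z)$ of $w$ and $z=(x_0,u_0,\dots,u_{N-1})$. After adding indicator functions of the constraints to the stage costs, the problem takes the form

$$V(w)=\inf_{z\in Z}f(w,z),\qquad f=f_1+\dots+f_m,\tag{2.4}$$

with proper lower semicontinuous terms $f_i:W\times Z\to\mathbb R\cup\{+\infty\}$. Sections 3 and 4 treat (2.4) in general. We put $n=\dim W\ge1$ and denote by $S(w)$ the solution set for $w\in\operatorname{dom}V$.

### 2.2 Auxiliary Concepts

We follow [17]. If $G(x)$ is finite, the *regular subdifferential* $\widehat\partial G(x)$ is the closed convex set of all $v$ such that

$$G(x')\ge G(x)+\langle v,x'-x\rangle-o(\|x'-x\|).$$

Otherwise it is empty. A sum of regular subgradients is a regular subgradient of the sum. If $c$ is differentiable at $s$, then $c'(s)^*\widehat\partial G(c(s))\subset\widehat\partial(G\circ c)(s)$.

The limiting and singular subdifferentials are denoted by $\partial G$ and $\partial^\infty G$. A function is *lower regular* if $\widehat\partial G=\partial G$ everywhere. A set is *normally regular* if its indicator is lower regular, and the subdifferential of that indicator is its normal cone.

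The following fact is classical; see [1] for semiconvex functions. We include the proof because we need it for arbitrary functions.

**Lemma 1** *For any $G:\mathbb R^q\to\overline{\mathbb R}$ and $1\le l\le q$, the set $\{x\mid\dim\widehat\partial G(x)\ge l\}$ is covered by countably many Lipschitz images of $\mathbb R^{q-l}$.*

*Proof* For $x$ in this set, choose $a$, a rational $t>0$ and an $l$-dimensional subspace $D$ with $a+tv\in\widehat\partial G(x)$ for all $v\in D$, $\|v\|\le1$. Using a finite net of such $v$, we find a rational $\varrho>0$ such that

$$G(x')\ge G(x)+\langle a,x'-x\rangle+t\|P_D(x'-x)\|-\tfrac t8\|x'-x\|\quad\text{if }\|x'-x\|<\varrho.$$

Split the set into countably many classes on which $t,\varrho$ are constant, $\|x-x'\|<\varrho$, $\|a-a'\|\le t/8$, and $\|P_D-P_{D_0}\|\le1/8$ for a fixed $D_0$. Adding the inequalities for two points of a class gives $\|P_{D_0}(x-x')\|\le\frac12\|x-x'\|$. Thus $x$ is a Lipschitz function of $P_{D_0^\perp}x$ on the class, and this function extends to $D_0^\perp$. □

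## 3 Parametric Optimization Problems with a Given Pattern

For problem (2.4), put

$$\mathcal M(w,z)=\Big\{(w_i^*,z_i^*)_{i=1}^m\in\prod_i\widehat\partial f_i(w,z)\ \Big|\ \sum_iz_i^*=0\Big\},$$

$$\Lambda(w,z)=\Big\{\sum_iw_i^*\ \Big|\ (w_i^*,z_i^*)_i\in\mathcal M(w,z)\Big\},\qquad\Lambda(w)=\bigcup_{z\in S(w)}\Lambda(w,z).$$

A *pattern* $\mathcal P$ is a family of subspaces $F_i\subset E_i\subset Z$, $i=1,\dots,m$. The problem *has pattern* $\mathcal P$ if $f_i(w,z)=f_i(w,P_{E_i}z)$ for all $i$. In that case $z_i^*\in E_i$ above. The problem is *$\mathcal P$-weakly convex* if, in addition, for each open ball in $W\times Z$ there is $\rho\ge0$ such that the functions

$$f_i(w,z)+\tfrac\rho2\big(\|w\|^2+\|P_{F_i}z\|^2\big)\tag{3.1}$$

are convex on that ball. Such terms are lower regular. Every term may depend on the whole parameter.

A pattern is *full* if $F_i=E_i$ for all $i$. It is a *coordinate pattern* if $Z$ has a basis such that each $E_i$ and each $F_i$ is spanned by some of its vectors.

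For $J\subset\{1,\dots,m\}$, let $E_J=\sum_{i\in J}E_i$, $F_J=\sum_{i\in J}F_i$, and

$$Y_J=F_J+(E_J\cap E_{J^c}).$$

A *circuit* is a family $\nu=(\nu_i)_{i\in I}$, $I\ne\emptyset$, with

$$\nu_i\in E_i,\qquad\sum_{i\in I}\nu_i=0,\qquad\dim\operatorname{span}\nu=|I|-1.$$

In particular, a single zero vector is a circuit. The *index* of $\mathcal P$ is

$$\kappa=\max_\nu\kappa(\nu),\qquad\kappa(\nu)=\min_{J\supset I}\big[\dim(Y_J+\operatorname{span}\nu)-\dim\operatorname{span}\nu\big].\tag{3.2}$$

For a full pattern, this reduces to

$$\kappa(\nu)=\dim E_I-|I|+1.\tag{3.3}$$

The index is easy to bound in the cases needed later.

**Proposition 1**

(i) *One always has $\kappa\le\dim(F_1+\dots+F_m)$.*

(ii) *In a coordinate pattern, call a basis vector of $E_i$ exposed for term $i$ if it lies in $F_i$ or in some $E_j$ with $j\ne i$. If each term has at most two exposed vectors, then $\kappa\le2$.*

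(iii) *If the pattern is full and $\dim E_i\le1$ for all $i$, then $\kappa\le1$.*

*Proof* For (i), take $J=\{1,\dots,m\}$.

For (ii), take $J=I$. Since $\sum\nu_i=0$, each $\nu_i$ is a combination of the vectors exposed for $i$. No proper subfamily of $\nu$ sums to zero, so the terms in $I$ are connected through common exposed vectors. They therefore have at most $|I|+1$ exposed vectors in total, and the span of these contains $Y_I+\operatorname{span}\nu$.

For (iii), if $|I|\ge2$, then every $\nu_i$ is nonzero and $E_I=\operatorname{span}\nu$. If $|I|=1$, use (3.3). □

We need three lemmas. The first is an anisotropic Sard lemma. The gain from chaining near points of density is an idea used by Bates [4].

**Lemma 2** *Let $q\ge0$ and $r\ge1$ be integers, $A\subset\mathbb R^q\times\mathbb R^r$, and let $\psi:A\to\mathbb R^n$ satisfy*

$$\|\psi(s,y)-\psi(s',y')\|\le c_0\big(\|s-s'\|+\|y-y'\|^2\big).$$

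*Then $\mathcal H^{q+r/2}(\psi(A))=0$.*

*Proof* Put $\alpha=q+r/2$. We may assume $A\subset[0,1)^{q+r}$. Fix an integer $M\ge2$. At level $j$, partition the cube into boxes with side $h=M^{-2j}$ in $s$ and side $h^{1/2}$ in $y$. Each box has volume $h^\alpha$ and $M^{2\alpha}$ children. Its image has diameter at most $ch$, where $c$ denotes a constant depending only on $c_0,q,r$.

Let $v_j$ be the total volume of the level $j$ boxes meeting $A$. This sequence is nonincreasing. Call a box *saturated* if all its children meet $A$. The unsaturated boxes meeting $A$ have total volume at most $M^{2\alpha}(v_j-v_{j+1})$.

Cut a saturated box into $M^q$ slabs of side $h/M$ in $s$. Each slab has $M$ children along every edge. Two points of $A$ in a slab can therefore be joined in at most $M$ steps, through points of $A$ lying in equal or touching children. Each step changes $\psi$ by at most $ch/M^2$, so the image of the slab has diameter at most $ch/M$.

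We have covered $\psi(A)$ by sets of diameter at most $ch$ with

$$\sum(\operatorname{diam})^\alpha\le c^\alpha\big[M^{-r/2}+M^{2\alpha}(v_j-v_{j+1})\big].$$

Let $j\to\infty$ and then $M\to\infty$. □

The next lemma produces such maps from a convex function, using Minty's change of variables [13] on a subspace.

**Lemma 3** *Let $g$ be convex on an open ball $\mathbb B\subset W\times Z$, let $Y\subset Z$ be a subspace, and let $r\ge1$ be an integer. Consider the triples $(w,z,D)$, with $(w,z)\in\mathbb B$ and $D$ a subspace of $W$, for which the set*

$$\Gamma=\widehat\partial g(w,z)\cap(W\times Y)$$

*is nonempty, satisfies $D\times\{0\}\subset\operatorname{par}\Gamma$, and has a projection onto $Y$ of dimension at least $\dim Y-r$.*

*For each $\varepsilon>0$, these triples split into countably many classes with the following property. On each class there are a constant $c$ and a map $(w,z,D)\mapsto y\in\mathbb R^r$ such that any two triples of the class satisfy*

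$$\|P_D(w-w')\|\le\varepsilon\|w-w'\|+c\|y-y'\|^2.\tag{3.4}$$

*Proof* Fix an orthonormal basis of $Y$ and put $l=\max\{\dim Y-r,0\}$. For a given triple there is a projection $\pi$ onto $l$ coordinates of $Y$ such that $\{\pi b\mid(a,b)\in\Gamma\}$ has nonempty interior in $\mathbb R^l$. Linear maps commute with relative interiors, so some $(a,b)\in\operatorname{ri}\Gamma$ has $\pi b\in\mathbb Q^l$.

Choose a rational $t>0$ with $(a+tv,b)\in\Gamma$ for all $v\in D$, $\|v\|\le1$. Choose also a rational vector $a^0$ with $\|a-a^0\|\le\varepsilon t/2$. Classify the triples by $(\pi,\pi b,t,a^0)$.

For two triples in one class, monotonicity of $\widehat\partial g$ on $\mathbb B$ gives

$$\langle a+tv-a',w-w'\rangle+\langle b-b',z-z'\rangle\ge0.$$

Minimizing over $v$, we get

$$t\|P_D(w-w')\|\le\varepsilon t\|w-w'\|+\langle b-b',z-z'\rangle.$$

Now $b-b'$ belongs to $Y_0=Y\cap\ker\pi$, and $\dim Y_0\le r$. With $y=P_{Y_0}(b+z)$, we have $\langle b-b',z-z'\rangle\le\frac14\|y-y'\|^2$. This proves (3.4). □

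The third lemma shows that any ambiguity in the multiplier formula is already visible on one circuit.

**Lemma 4** *Suppose that $\langle\cdot,e\rangle$ takes more than one value on $\Lambda(w,z)$. Then there are $\mu\in\mathcal M(w,z)$, a circuit $(\nu_i)_{i\in I}$ and vectors $\delta_i\in W$ such that $\delta=\sum_{i\in I}\delta_i$ satisfies $\langle\delta,e\rangle\ne0$, and*

$$\mu_i+t(\delta_i,\nu_i)\in\widehat\partial f_i(w,z)\qquad(i\in I,\ |t|\le1).\tag{3.5}$$

*Proof* Take $\mu$ in the relative interior of the convex set $\mathcal M(w,z)$. There is $\ell=(\delta_i,\nu_i)_{i=1}^m$ with $\mu\pm\ell\in\mathcal M(w,z)$ and $\langle\sum\delta_i,e\rangle\ne0$.

The subspace $\{c\in\mathbb R^m\mid\sum c_i\nu_i=0\}$ contains $(1,\dots,1)$. Like every subspace of $\mathbb R^m$, it is spanned by its nonzero vectors of minimal support. One such vector $c$ therefore satisfies $\langle\sum c_i\delta_i,e\rangle\ne0$. Scale it so that $\max|c_i|\le1$, let $I$ be its support, and replace $(\delta_i,\nu_i)$ by $c_i(\delta_i,\nu_i)$. □

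The next two theorems concern all stationary points and require no qualification condition.

**Theorem 1** *Let problem (2.4) be $\mathcal P$-weakly convex, and let $r\ge1$ be an integer.*

(i) *If $\kappa\le r$, the set of $w$ for which some $\Lambda(w,z)$ has more than one element is $\mathcal H^{n-1+r/2}$-null.*

(ii) *If $\dim(F_1+\dots+F_m)\le r$ and $1\le k\le n$, the set of $w$ for which $\dim\Lambda(w,z)\ge k$ for some $z$ is $\mathcal H^{n-k+r/2}$-null. In particular, for almost every $w$, every nonempty $\Lambda(w,z)$ has dimension less than $r/2$.*

(iii) *If $\kappa\le2$ and $\gamma:[0,1]\to W$ is absolutely continuous, then for almost every $t$ the form $\langle\cdot,\gamma'(t)\rangle$ is constant on each set $\Lambda(\gamma(t),z)$.*

*Proof* It suffices to consider points $(w,z)$ in a fixed open ball. With $\rho$ as in (3.1), each of the finitely many functions

$$g_J=\sum_{i\in J}f_i+\tfrac{m\rho}2\big(\|w\|^2+\|P_{F_J}z\|^2\big)$$

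is convex on that ball.

Take $\mu=(w_i^*,z_i^*)_i$, $\nu$ and $\delta$ from Lemma 4, and let $J\supset I$ attain the minimum in (3.2). We claim that Lemma 3 applies to $(w,z,\mathbb R\delta)$ with $g=g_J$, $Y=Y_J$ and any $r\ge\max\{\kappa,1\}$.

Indeed, by (3.5), $\widehat\partial g_J(w,z)$ contains the vectors

$$\sum_{i\in J}\mu_i+m\rho(w,P_{F_J}z)+\sum_{i\in I}t_i(\delta_i,\nu_i),\qquad|t_i|\le1.$$

Since $\sum_{i\in J}z_i^*=-\sum_{i\notin J}z_i^*\in E_J\cap E_{J^c}$, such a vector belongs to $\Gamma$ whenever $\sum t_i\nu_i\in Y_J$. Taking all $t_i$ equal gives $(\delta,0)\in\operatorname{par}\Gamma$. Moreover, the projection of $\Gamma$ onto $Y_J$ has dimension at least

$$\dim(Y_J\cap\operatorname{span}\nu)=\dim Y_J-\kappa(\nu).$$

This proves the claim.

In case (ii), Lemma 3 applies directly with $J=\{1,\dots,m\}$ and any $k$-dimensional $D\subset\operatorname{par}\Lambda(w,z)$. Here $\dim Y_J\le r$, and $\Gamma$ contains a translate of $\Lambda(w,z)\times\{0\}$.

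We now prove (i) and (ii) together, with $k=1$ in (i). Take $\varepsilon=1/4$, and refine the classes so that $\|P_D-P_{D_0}\|\le1/4$ for a fixed $k$-dimensional $D_0$. Then (3.4) yields

$$\|w-w'\|\le2\|P_{D_0^\perp}(w-w')\|+2c\|y-y'\|^2.$$

On each class, $w$ is thus a function of $(P_{D_0^\perp}w,y)$, and Lemma 2 applies with $q=n-k$.

For (iii), consider a time $t$ at which $\gamma'(t)$ exists and the assertion fails. Apply Lemma 4 with $e=\gamma'(t)$ and put $D=\mathbb R\delta$. As $P_D\gamma'(t)\ne0$, there is an integer $l\ge1$ such that

$$\|P_D(\gamma(t)-\gamma(t'))\|\ge\tfrac1l\big(\|\gamma(t)-\gamma(t')\|+|t-t'|\big)\quad\text{if }|t-t'|<\tfrac1l.$$

Split these times according to $l$, to $J$, and to the class given by Lemma 3 with $\varepsilon=1/l$ and $r=2$. Split them further into sets of diameter less than $1/l$. On each resulting set, $|t-t'|\le lc\|y-y'\|^2$ with $y\in\mathbb R^2$. By Lemma 2 with $q=0$, that set is null. □

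Without weak convexity, the argument reaches index one.

**Theorem 2** *If problem (2.4) has a full pattern with $\kappa\le1$, then the conclusion of Theorem 1(iii) holds, with no convexity or regularity assumption on the terms.*

*Proof* Let $t\in(0,1)$ be a time at which $e=\gamma'(t)$ exists and the conclusion fails for some $z$. Apply Lemma 4, and consider

$$G_I(\tau,\zeta)=\sum_{i\in I}f_i(\gamma(\tau),\zeta),\qquad(\tau,\zeta)\in(0,1)\times E_I,$$

extended by $+\infty$ to $\mathbb R\times E_I$.

By (3.5), the vectors $(\langle\delta_i,e\rangle,\nu_i)$, $i\in I$, belong to $\operatorname{par}\widehat\partial G_I(t,P_{E_I}z)$. Their sum is a nonzero multiple of $(1,0)$. They are linearly independent, because every relation among the $\nu_i$ has equal coefficients. By (3.3), this subdifferential has codimension at most one.

By Lemma 1, all these points $(t,P_{E_I}z)$ lie on countably many Lipschitz curves $c(s)=(\tau(s),\zeta(s))$. Suppose that $c(s)$ is such a point, that $c'(s)$ exists, and that $\tau'(s)\ne0$. Then $G_I\circ c$ has two regular subgradients at $s$. By Lemma 1 again, there are only countably many such $s$. At the remaining ones, $c$ is not differentiable or $\tau'=0$. The Lipschitz function $\tau$ maps these to a null set. □

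To pass to the optimal value function, we use two standard assumptions.

**(A1)** The function $f$ is proper, and level-bounded in $z$ locally uniformly in $w$.

**(A2)** If $z\in S(w)$, $(w_i^*,z_i^*)\in\partial^\infty f_i(w,z)$ and $\sum z_i^*=0$, then $(w_i^*,z_i^*)=0$ for all $i$.

The following lemma collects known calculus.

**Lemma 5** *Let the terms be lower regular and let (A1), (A2) hold. Then $\operatorname{dom}V$ is open and $V$ is locally Lipschitz on it. On this set, $w\mapsto\Lambda(w)$ is locally bounded and has closed graph. For $z\in S(w)$,*

$$\Lambda(w,z)=\{w^*\mid(w^*,0)\in\widehat\partial f(w,z)\}\ne\emptyset,\tag{3.6}$$

$$\widehat\partial V(w)\subset\Lambda(w,z),\qquad\partial V(w)\subset\Lambda(w),\tag{3.7}$$

$$V(w')\le V(w)+\max_{w^*\in\Lambda(w,z)}\langle w^*,w'-w\rangle+o(\|w'-w\|).\tag{3.8}$$

*Proof* By (A2) and the sum rule [17, Cor. 10.9], at every solution we have $\partial f\subset\sum\partial f_i$ and $\partial^\infty f\subset\sum\partial^\infty f_i$. Lower regularity gives $\partial f=\widehat\partial f=\sum\widehat\partial f_i$ there, which is the equality in (3.6).

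Under (A1), $V$ is lower semicontinuous and its finite values are attained [17, Thm. 1.17]. The parametric minimization rule [17, Thm. 10.13] gives (3.7) and $\partial^\infty V(w)=\{0\}$. Hence $V$ is Lipschitz near $w$ [17, Thm. 9.13].

Apply the same rule to $\widetilde V(w')=\inf_{z'}[f(w',z')+\|z'-z\|^2]$, whose only solution at $w$ is $z$. This function is Lipschitz near $w$, and $\emptyset\ne\partial\widetilde V(w)\subset\Lambda(w,z)$. Since $V\le\widetilde V$ with equality at $w$, the mean value theorem for Lipschitz functions yields (3.8).

Finally, let $w^j\to w\in\operatorname{dom}V$, $z^j\in S(w^j)$ and $\mu^j\in\mathcal M(w^j,z^j)$. Along a subsequence, $z^j\to z\in S(w)$ and $f(w^j,z^j)\to f(w,z)$. By lower semicontinuity, each term converges to its value at $(w,z)$. If $(\mu^j)$ were unbounded, normalization would contradict (A2). Its cluster points lie in $\mathcal M(w,z)$ by lower regularity. □

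We can now state the main positive result. Let $\mathcal R$ be the set of $w\in\operatorname{dom}V$ at which $\Lambda(w)$ is a singleton.

**Theorem 3** *Assume (A1), (A2) and one of the following conditions:*

- *the problem is $\mathcal P$-weakly convex and $\kappa\le2$;*
- *the terms are lower regular and the problem has a full pattern with $\kappa\le1$.*

*Then the following assertions hold.*

(a) *For every absolutely continuous $\gamma:[0,1]\to\operatorname{dom}V$ and almost every $t$,*

$$\frac d{dt}V(\gamma(t))=\langle w^*,\gamma'(t)\rangle\quad\text{for all }w^*\in\Lambda(\gamma(t)).\tag{3.9}$$

*Thus $\Lambda$ is a conservative field for $V$.*

(b) *Almost every $w\in\operatorname{dom}V$ belongs to $\mathcal R$. At each $w\in\mathcal R$, $V$ is strictly differentiable and*

$$\widehat\partial V(w)=\partial V(w)=\Lambda(w,z)\quad\text{for all }z\in S(w).\tag{3.10}$$

(c) *At every $\bar w\in\operatorname{dom}V$,*

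$$\operatorname{co}\partial V(\bar w)=\operatorname{co}\operatorname*{Lim\,sup}_{w\to\bar w,\ w\in\mathcal R}\Lambda(w).$$

(d) *If the problem is $\mathcal P$-weakly convex and $\kappa\le1$, then $\mathcal H^{n-1/2}(\operatorname{dom}V\setminus\mathcal R)=0$.*

*Proof* (a) Both $\gamma$ and $V\circ\gamma$ are differentiable at almost every $t$. Fix such a $t$ and any $z\in S(\gamma(t))$. Using (3.8) on both sides of $t$, we see that $(V\circ\gamma)'(t)$ lies between the minimum and the maximum of $\langle\cdot,\gamma'(t)\rangle$ on $\Lambda(\gamma(t),z)$. By Theorem 1(iii) or Theorem 2, these coincide outside a null set that does not depend on $z$.

(b) We argue as in [5]. For a basis vector $e$ of $W$, consider the set of $w$ at which $\langle\cdot,e\rangle$ is not constant on $\Lambda(w)$. It is Borel by Lemma 5. By (a), it meets every line parallel to $e$ in a null set. Fubini's theorem shows that $\mathcal R$ has full measure. On $\mathcal R$, (3.7) makes $\partial V(w)$ a singleton. This gives strict differentiability [17, Thm. 9.18] and (3.10).

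(c) Clarke's subdifferential $\operatorname{co}\partial V$ is the convex hull of the limits of gradients taken outside any given null set [8, Thm. 2.5.1]. Apply this fact and (b).

(d) By Theorem 1(i), it remains to consider those $w\notin\mathcal R$ for which every $\Lambda(w,z)$, $z\in S(w)$, is a singleton. At such a point, (3.8) provides two regular subgradients of $-V$. By Lemma 1, these points form a set of $\sigma$-finite $\mathcal H^{n-1}$ measure. □

**Remark 1** The inclusions (3.7) are estimates of the type given in [2, Thms. 1 and 2]. Unlike [14], Theorem 3 obtains equality without differentiability or a selection of $S$. Unlike [6, 9, 15], it does not require definability. It restricts the pattern instead, so it does not contain those results.

**Remark 2** For one term in two decision variables, the threshold is related to the planar Morse–Sard theorems for differences of convex functions [16] and for proximal subgradients [3]. In Theorem 1 the dimension of $Z$ is unrestricted. Convex directions are removed by Lemma 3, and the remaining directions are counted on one circuit at a time.

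## 4 Parametric Optimization Problems with Full or Coordinate Patterns

We now prove that the index gives the exact criterion for these two families. Throughout this section $E_1+\dots+E_m=Z$, as is necessary for (A1).

Given a circuit $(\nu_i)_{i\in I}$, a *channel* is a finite nonempty sequence of vectors with three properties:

- its first vector lies in some $E_i$ with $i\in I$;
- any two consecutive vectors lie in a common $E_i$;
- its last vector lies in some $F_i$.

Several channels are *independent* if all their vectors together are linearly independent modulo $\operatorname{span}\nu$.

**Lemma 6** *In a full or coordinate pattern, every circuit $\nu$ has at least $\kappa(\nu)$ independent channels.*

*Proof* For a full pattern, choose vectors from $\bigcup_{i\in I}E_i$ that form a basis of $E_I/\operatorname{span}\nu$. Each of them is a channel by itself.

For a coordinate pattern, let $\mathcal V$ be the set of basis vectors in $E_I$, and let $\mathcal F$ be the set of those in $\bigcup_iF_i$. Draw an arc $e\to e'$ between distinct basis vectors when they lie in a common $E_i$ and $e'\notin\mathcal V$.

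Consider two matroids on $\mathcal V$. In the first, independence means linear independence modulo $\operatorname{span}\nu$. In the second, a set is independent if its elements are the starting points of vertex-disjoint paths to $\mathcal F$, one-vertex paths being allowed. This second matroid is a gammoid. By Menger's theorem, its rank $\operatorname{rk}_2(B)$ is the least size of a set meeting all paths from $B$ to $\mathcal F$.

A common independent set gives independent channels, because the later vertices of its paths are distinct basis vectors outside $E_I$. By Edmonds' matroid intersection theorem [18, Thm. 41.1], the largest size of such a set is

$$r=\min_{A\subset\mathcal V}\big[\operatorname{rk}_1(A)+\operatorname{rk}_2(\mathcal V\setminus A)\big].$$

Let $X$ be the union of a minimizing $A$ and a corresponding smallest separator. Then $X$ meets every path from $\mathcal V$ to $\mathcal F$, and it has rank at most $r$ modulo $\operatorname{span}\nu$.

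Let $R$ be the set of vertices reachable from $\mathcal V$ by paths avoiding $X$, and put

$$J=I\cup\{i\mid E_i\cap R\ne\emptyset\}.$$

We have $\mathcal V\subset R\cup X$. Any other basis vector in $E_J$ is in $R$ or is the end of an arc from $R$, so it also belongs to $R\cup X$. No element of $R$ lies in $\mathcal F$ or in $E_{J^c}$. Consequently $Y_J\subset\operatorname{span}X$, and $\kappa(\nu)\le r$. □

The analytic ingredient is a function of Whitney type [22]. Adding sets of critical values to fill an interval is a device of Grinberg [11]. For an integer $k\ge1$ and $0<\lambda\le1/2$, put

$$K_\lambda=\Big\{\sum_{l\ge0}\lambda^la_l\ \Big|\ a_l\in\{0,1\}^k\Big\}.$$

This self-similar set has Hausdorff dimension $k\log2/\log(1/\lambda)$ [10], and $K_{1/2}=[0,2]^k$.

**Lemma 7** *Let $\beta\in\{1,2\}$, let $r\ge1$ be an integer, and suppose that $\lambda^r<2^{-k\beta}$. There are a compact set $\Sigma\subset\mathbb R$ and a compactly supported $\varphi\in C^\beta(\mathbb R;\mathbb R^k)$ such that $\varphi'=0$ on $\Sigma$ and*

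$$\sum_{j=0}^{r-1}\lambda^j\varphi(\Sigma)=K_\lambda.$$

*Proof* Choose $\eta$ with $\lambda^{r/\beta}<\eta<2^{-k}$. Let $\Sigma$ be the Cantor set with $2^k$ equally spaced branches of ratio $\eta$. Code its points by sequences $(a_l)$ in $\{0,1\}^k$, and put $\varphi(s)=\sum_l\lambda^{rl}a_l$.

If two codes first differ at place $l$, then $|s-s'|\ge c\eta^l$ and $\|\varphi(s)-\varphi(s')\|\le c'\lambda^{rl}$. Thus $\varphi(s)-\varphi(s')=o(|s-s'|^\beta)$ uniformly on $\Sigma$. Whitney's extension theorem [21] gives a $C^\beta$ extension whose derivatives vanish on $\Sigma$. Multiply it by a cutoff equal to one near $\Sigma$. The identity follows by grouping the digits of a point of $K_\lambda$ according to their positions modulo $r$. □

For such a set $\Sigma$, fix a smooth function $\chi\ge0$ that vanishes exactly on $\Sigma$ and is constant outside a compact set.

**Lemma 8** *Let $\beta\in\{1,2\}$, and suppose that a circuit $(\nu_i)_{i\in I}$ has $r=\beta+1$ independent channels. Then there are locally Lipschitz, lower regular terms with pattern $\mathcal P$ and $W=\mathbb R$ that satisfy (A1), (A2) and*

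$$V(w)=0,\qquad[-1,1]\subset\Lambda(w,z)\qquad\text{for all }w\in[0,2],\ z\in S(w).\tag{4.1}$$

*Only one term, with index in $I$, depends on $w$. If $\beta=2$, each $f_i$ becomes convex after adding a multiple of $\|P_{F_i}z\|^2$.*

*Proof* Use Lemma 7 with $k=1$ and $\lambda=1/2$. Let $e_j$ and $e_j'$ be the first and last vectors of channel $j$, for $j=0,\dots,r-1$. Choose $i(j)\in I$ with $e_j\in E_{i(j)}$, and fix $i_0\in I$. Put $q(s)=\sqrt{1+s^2}$ and

$$\psi_i(w,z)=\langle\nu_i,z\rangle+\mathbf 1_{\{i=i_0\}}w-\sum_{j:\,i(j)=i}2^{-j}\varphi(\langle e_j,z\rangle),\qquad i\in I.$$

For constants $\rho,L>0$, build the terms by adding the following pieces.

1. For $i\in I$, term $i$ receives $|\psi_i|+\sum_{j:\,i(j)=i}(\chi+\rho q)(\langle e_j,z\rangle)$.
2. For consecutive vectors $e,e'$ of a channel, one term with $e,e'\in E_i$ receives $\rho|\langle e-e',z\rangle|$.
3. For each $j$, one term with $e_j'\in F_i$ receives $-\rho q(\langle e_j',z\rangle)$.
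4. Every term receives $\max\{\|P_{E_i}z\|-L,0\}^2$.

Each piece is a maximum of at most two $C^1$ functions. The terms are therefore locally Lipschitz and lower regular, and (A2) holds.

If $\beta=2$, choose $\rho$ so large that all functions $\chi+\rho q\pm2^{-j}\varphi$ are convex. The pieces of types 1, 2 and 4 are then convex. Those of type 3 are convex up to a multiple of $\|P_{F_i}z\|^2$.

Since $q$ is $1$-Lipschitz, the parts containing $\rho$ have a nonnegative sum along each channel. Using $\sum\nu_i=0$, we obtain

$$f(w,z)\ge\Big|w-\sum_j2^{-j}\varphi(\langle e_j,z\rangle)\Big|+\sum_j\chi(\langle e_j,z\rangle)+\sum_i\max\{\|P_{E_i}z\|-L,0\}^2.\tag{4.2}$$

In particular, $f\ge0$ and (A1) holds.

Given $w\in[0,2]$, write $w=\sum2^{-j}\varphi(s_j)$ with $s_j\in\Sigma$. Require $\langle e,z\rangle=s_j$ for every vector $e$ of channel $j$, and prescribe the values $\langle\nu_i,z\rangle$ so that $\psi_i=0$. The only relation among the vectors involved is $\sum\nu_i=0$, and the prescribed values respect it. Hence this linear system has a solution, bounded uniformly for $w\in[0,2]$. If $L$ is large, $f$ vanishes there, so $V(w)=0$.

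Now let $z\in S(w)$ be arbitrary. By (4.2), each $\langle e_j,z\rangle$ lies in $\Sigma$. The expression inside the absolute value in (4.2) therefore vanishes at $(w,z)$ and has gradient $(1,0)$. It follows that $(t,0)\in\widehat\partial f(w,z)$ for $|t|\le1$. Formula (3.6) gives (4.1). □

**Theorem 4** *For a full or coordinate pattern $\mathcal P$ with $\sum E_i=Z$, the following are equivalent.*

(i) $\kappa\le2$.

(ii) *Every $\mathcal P$-weakly convex problem satisfying (A1), (A2) obeys the chain rule (3.9).*

(iii) *Every such problem satisfies (3.10) at almost every $w\in\operatorname{dom}V$.*

*For a full pattern, the same equivalence holds for lower regular terms, with (i) replaced by $\kappa\le1$. In either case, when the bound on $\kappa$ fails, some problem of the corresponding class satisfies (4.1).*

*Proof* Theorem 3 and the proof of its part (b) give (i) ⇒ (ii) ⇒ (iii). If $\kappa\ge3$, apply Lemmas 6 and 8 with $\beta=2$. For lower regular terms and $\kappa\ge2$, use $\beta=1$. In both cases $\partial V(w)=\{0\}$ on $(0,2)$, so (4.1) contradicts (iii). □

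## 5 Exact Adjoint Formulas for Parametric Discrete Optimal Control Problems

We return to (2.1)–(2.2), with one term for each stage. The indicator of $\Omega_k$ is included in term $k$, and that of $C$ in term $0$. By the sum and chain rules, these terms are lower regular. Their singular subgradients are normals acting on different blocks of $z$, so (A2) holds automatically. Condition (A1) holds, for example, when $C$ and all $\Omega_k$ are compact.

Suppose that $p_k=b_k+A_k^*p_{k+1}$. For increments satisfying the state equation, summation by parts gives

$$\begin{aligned}&\sum_{k<N}\big\langle(a_k,b_k,c_k),(dw_k,dx_k,du_k)\big\rangle+\langle p_N,dx_N\rangle\\&\quad=\langle p_0,dx_0\rangle+\sum_{k<N}\big[\langle a_k+T_k^*p_{k+1},dw_k\rangle+\langle c_k+B_k^*p_{k+1},du_k\rangle\big].\end{aligned}$$

Therefore $\Lambda(w,z)$ is exactly the set of vectors $w^*$ generated by the adjoint system (2.3).

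### 5.1 General Linear Dynamics

The next theorem places no restriction on the horizon or on the operators $T_k$. In (a) and (b), convexity is required on every ball, with a constant $\rho$ that may depend on the ball.

**Theorem 5** *Assume (A1) and one of the following conditions.*

(a) *The sets $C,\Omega_k$ are convex. There are linear maps $Q_0,\dots,Q_N$ with $\sum\operatorname{rank}Q_k\le2$ such that*

$$h_k+\rho\big(\|w_k\|^2+\|Q_k(x_k,u_k)\|^2\big)\quad(k<N),\qquad h_N+\rho\|Q_Nx_N\|^2$$

*are convex.*

(b) *The sets $C,\Omega_k$ are convex and all states are scalar. Each $B_k$ is a multiple of a nonzero linear form $\ell_k$ on $U_k$, and*

$$h_k+\rho\big(\|w_k\|^2+x_k^2+\ell_k(u_k)^2\big)\quad(k<N),\qquad h_N+\rho x_N^2$$

*are convex.*

(c) *The sets $C,\Omega_k$ are products of closed, normally regular subsets of $\mathbb R$. Each stage cost is a finite sum of locally Lipschitz, lower regular functions, each depending only on the parameter and on one linear form of the state and control.*

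*Then assertions (a)–(c) of Theorem 3 hold. In particular, for almost every $w$, the adjoint system along any optimal process generates exactly one vector, namely $\nabla V(w)$.*

*Proof* In case (a), take $E_k=Z$, and let $F_k$ be spanned by the components of $Q_k(x_k(0,z),u_k)$, with the evident change for $k=N$. As a quadratic form, $\|Q_k(x_k(w,z),u_k)\|^2$ is dominated by a multiple of $\|w\|^2+\|P_{F_k}z\|^2$. Hence (3.1) holds, and Proposition 1(i) gives $\kappa\le2$.

In case (b), put $\xi_k=x_k(0,\cdot)$. We build a basis of linear forms on $Z$, starting with $\xi_0$. For each $k$, append a block consisting of a basis of forms on $U_k$ that begins with $\ell_k$. If $B_k\ne0$, replace $\ell_k$ by $\xi_{k+1}$. These changes are triangular, so the result is a basis. By induction, each $\xi_k$ is a multiple of $\xi_0$ or of the first vector of an earlier block; call that vector $e_k$.

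For $k<N$, let $E_k$ be spanned by $e_k$ and block $k$, and let $F_k$ be spanned by $e_k$ and the first vector of block $k$. Put $E_N=F_N=\mathbb Re_N$. The problem is weakly convex for this coordinate pattern. The other vectors of block $k$ occur in no other term, so Proposition 1(ii) gives $\kappa\le2$.

In case (c), treat each summand and each coordinate constraint as a separate term. Condition (A2) still holds, and by (3.6) the sets $\Lambda(w,z)$ at solutions do not change. Proposition 1(iii) gives a full pattern with $\kappa\le1$.

Theorem 3 applies in all three cases. □

**Remark 3** With convex constraint sets, case (b) covers all weakly convex costs when state and control are scalar, although there may be $N+1$ nonconvex directions. Case (c) allows any state dimension and nonconvex sets, such as sets of integers. It gives an almost everywhere answer, for this class, to the problem on normally regular sets proposed in [2, Sect. 7].

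### 5.2 Fully Actuated Systems

Here the criterion becomes explicit. Suppose that $X_k=\mathbb R^d$, every $B_k$ is onto, $W_k\ne\{0\}$, $C=X_0$ and $\Omega_k=U_k$. Fix a set $\mathcal N\subset\{0,\dots,N\}\times\{1,\dots,d\}$. Call the costs *$\mathcal N$-admissible* if (A1) holds and, for some $\rho$, all functions

$$h_k+\rho\sum_{c:\,(k,c)\in\mathcal N}(x_k^c)^2$$

are convex.

**Theorem 6** *For any such system, (3.10) holds almost everywhere for all $\mathcal N$-admissible costs if and only if*

$$d=1\quad\text{or}\quad|\mathcal N|\le2.$$

*Otherwise there are $\mathcal N$-admissible costs and a nonempty open set on which $V$ is constant, while the adjoint system along every optimal process generates a set containing a nondegenerate segment.*

*Proof* Sufficiency follows from Theorem 5(a) and (b).

Suppose that $d\ge2$ and $|\mathcal N|\ge3$. Use as decision variables the states $x_0,\dots,x_N$ and the vectors $v_k=P_{\ker B_k}u_k$. This is an invertible linear change of $(w,z)$ that fixes $w$. It preserves (A1) and the sets (3.6). For $k<N$, the stage cost becomes an arbitrary function of $(w_k,x_k,x_{k+1},v_k)$. We obtain a coordinate pattern in which $F_k$ is spanned by the coordinates of $x_k$ listed in $\mathcal N$.

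Choose three elements of $\mathcal N$, at times $k_1\le k_2\le k_3$. If $k_1=k_3$, take the zero circuit on the term $\min\{k_1,N-1\}$.

Otherwise, for each $k$ with $k_1<k<k_3$, choose a coordinate $e_k$ of $x_k$ different from the three selected ones. This is possible because $d\ge2$ and at most one selected coordinate has a strictly intermediate time. Put $e_{k_1}=e_{k_3}=0$. Then

$$\nu_k=e_{k+1}-e_k,\qquad k_1\le k<k_3,$$

is a circuit.

In both cases, the three selected coordinates are independent channels of one vector each. Apply Lemma 8 with $\beta=2$, taking its scalar parameter to be one coordinate of $w_{i_0}$. □

## 6 Illustrative Examples

The first example explains the use of joint subdifferentials in (2.3).

**Example 1** Let $N=1$, $C=\{0\}$, $\Omega_0=\mathbb R$, $h_0=|u_0-w_0|$ and $h_1=0$. Then $V=0$, and $u_0=w_0$ is optimal. With separate subdifferentials in $w_0$ and $u_0$, the adjoint system generates $[-1,1]$ at every parameter. System (2.3) generates $\{0\}$.

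The next two examples have the same state dimension but lie on different sides of the threshold.

**Example 2** Consider an inventory with several suppliers:

$$x_{k+1}=x_k+\sum_cu_k^c-w_k,\qquad h_k=g_k(u_k)+\phi_k\Big(\sum_cu_k^c\Big)+\theta_k(x_k).$$

Let $C$ and $\Omega_k$ be compact and convex, and let $g_k$ be any finite convex function. Let $\phi_k,\theta_k,h_N$ be finite and convex up to a quadratic. This permits smooth discounts on the total order and nonconvex holding costs with a dense set of kinks. Theorem 5(b) applies for every $N$. Such costs are in general neither differentiable, convex nor definable.

**Example 3** Take $\varphi$ from Lemma 7 with $k=1$, $\beta=2$, $r=3$, $\lambda=1/2$. Let $N=3$ and $x_0=0$, and let $u_k=(v_k,s_k)$ range over a sufficiently large box. Put

$$x_{k+1}=x_k+v_k-w_k,\qquad h_k=|v_k-2^{-k}\varphi(s_k)|+\chi(s_k),\qquad h_3=|x_3|.$$

Each running cost is convex up to a multiple of $s_k^2$.

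If $0<w_0+w_1+w_2<2$, then $V(w)=0$, and every optimal process has $s_k\in\Sigma$, $v_k=2^{-k}\varphi(s_k)$ and $x_3=0$. For any $|t|\le1$, system (2.3) is solved by

$$a_k=b_k=0,\qquad p_k=t,\qquad c_k=(-t,0),\qquad w^*=-t(1,1,1).$$

Thus three stages with one nonconvex control direction each can destroy exactness. By Theorem 5(a), two such stages cannot.

The last example concerns the exponents in Theorem 1.

**Example 4** Let $1\le k\le n$, $\lambda\le1/2$ and $\lambda^r<4^{-k}$. Take $\varphi$ from Lemma 7 with $\beta=2$. For $w=(w',w'')\in\mathbb R^k\times\mathbb R^{n-k}$ and $z\in\mathbb R^r$, consider the single weakly convex term

$$f(w,z)=\Big\|w'-\sum_{j=0}^{r-1}\lambda^j\varphi(z_j)\Big\|.$$

Its full pattern has index $r$. For every $w\in K_\lambda\times\mathbb R^{n-k}$, there is a minimizer $z\in\Sigma^r$ at which $\Lambda(w,z)$ contains a $k$-dimensional ball.

If $r\le2k$, the dimension of this parameter set tends to $n-k+r/2$ as $\lambda^r\uparrow4^{-k}$. If $r>2k$, we may take $\lambda=1/2$, and the set has nonempty interior. Hence the exponents in Theorem 1(i) and (ii) cannot be lowered whenever they are at most $n$. The almost everywhere bound $\dim\Lambda(w,z)<r/2$ is optimal as well.

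## 7 Concluding Remarks

Under (A1) and (A2), the index (3.2) decides, for full and coordinate patterns, whether the multiplier formula is exact almost everywhere for all weakly convex data. For full patterns it decides the same question for lower regular data. The thresholds are two and one, respectively. Up to the threshold, the formula also differentiates the optimal value almost everywhere along each absolutely continuous path and recovers its Clarke subdifferential at every point. Above the threshold, it can be inexact at every solution over an open set of parameters.

Two questions remain. For patterns that are neither full nor coordinate, we have proved only that $\kappa\le2$ is sufficient. An extension of Lemma 6 to arbitrary arrangements of subspaces would give the converse. It would also be useful to know whether $\kappa\le1$ suffices when each term is a convex function plus a lower regular function of $(w,P_{F_i}z)$.
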